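\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wh}{\widehat}
\newcommand{\done}{\hfill$\blacksquare$\par}

\title{A Short Proof of Asymptotic Optimality for Ranking and Selection
with Simultaneous Input Data Collection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the simultaneous budget allocation procedure of Wang
and Zhou is asymptotically optimal. The original proof establishes each balance
condition separately, using estimates of the time between successive samples of
a design. We show instead that a design which is ahead of its target share
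cannot be selected, since otherwise every design would be ahead and the budget
would be exceeded. This yields convergence of the allocation, and with it both
balance conditions. Consistency is proved from first principles, and the
non-degeneracy conditions used in the original proof are stated explicitly. A
separate short argument removes the approximation of the rate function made in
the original theorem.
\end{abstract}

\section{Introduction}\label{sec:intro}

\textbf{Ranking and selection} (R\&S) seeks the best of finitely many designs
whose performance can be observed only through noisy simulation. When the budget
is fixed, the question is how to divide it among the designs \cite{chen2000}.
Glynn and Juneja \cite{glynn2004} characterized the rate-optimal static division
by two conditions. \emph{Rate balance} compares the sub-optimal designs with one
another, and \emph{global balance} compares them with the best design. Chen and
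Ryzhov \cite{chen2019,chen2023} proved that both conditions are attained in the
limit by sequential procedures that use each sample to correct an imbalance.

In practice the input distributions of the simulation are estimated from data,
and these data have a cost of their own. Wang and Zhou \cite{wang2025} proposed
the simultaneous budget allocation (SBA) procedure, which collects several
streams of input data while the simulations run. Their main result
\cite[Theorem~4]{wang2025} says that the input allocation converges to its
optimum and that the simulation allocation satisfies both balance conditions in
the limit. It concerns a modified rate function, from which the variance term of
the best design is dropped. The proof is in the style of
\cite{chen2019,chen2023}. After consistency, it needs seven auxiliary lemmas,
which compare the sample sizes with one another and bound the waiting times
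between samples.

A different technique is common in best arm identification: one shows that an
over-sampled arm is not selected, and concludes because the proportions sum to
one. This principle, our Lemma~\ref{lem:overshoot}, is not new. It underlies the
tracking lemma of Garivier and Kaufmann \cite[Lemma~8]{garivier2016} and the
analysis of top-two methods \cite{russo2020,qin2017,jourdan2022,jourdan2023}.
Those analyses either fix the share of the best arm by a tuning parameter, or
first control the global balance and then pass to ratios of sample sizes. Passing
to ratios relies on homogeneity of the rate function, which input uncertainty
destroys. For a rule close to that of SBA, but without input uncertainty,
\cite{bandyopadhyay2024} uses a fluid model and the implicit function theorem.

This paper makes three contributions.
\begin{enumerate}
\item We prove the theorem of Wang and Zhou by one monotonicity argument
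(Theorem~\ref{thm:main}). If a sub-optimal design is selected while above its
target, the rate rule puts all other sub-optimal designs above theirs, and the
global rule does the same for the best design. The budget forbids this. The
argument needs no waiting times, no comparison of sample sizes, and no
preliminary proof of either balance condition.
\item We give a short proof of consistency (Theorem~\ref{thm:consistency}), so
that no result of \cite{wang2025} is used. Like the original, it rests on some
non-degeneracy conditions that are not among the numbered assumptions of
\cite{wang2025}. Section~\ref{sec:remark} sets out the correspondence.
\item We show by a quadratic potential that SBA with the unmodified rate
function converges to the exact optimal allocation (Theorem~\ref{thm:exact}).
This goes beyond \cite{wang2025} and is not needed for Theorem~\ref{thm:main}.
\end{enumerate}

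Sections~\ref{sec:problem}--\ref{sec:procedure} recall the model, the target
allocations and the procedure. Section~\ref{sec:results} states the results and
Section~\ref{sec:conclusion} concludes. All proofs are in
Appendix~\ref{app:proofs}.

\section{Problem Statement}\label{sec:problem}

\subsection{Basic Setting}

Let $\cK$ be a finite set of at least two designs and $\cS$ a finite set of input
streams. The input parameter $\theta=(\theta_s)_{s\in\cS}$ lies in
$\Theta=\prod_s\Theta_s$ and has unknown true value $\theta^c$. A replication of
design $i$ under $\theta$ returns an output $X_i(\theta)$, with mean
$\mu_i(\theta)$ and variance $\sigma_i^2(\theta)$, and a gradient sample
$Y_i(\theta)=(Y_{i,s}(\theta))_{s\in\cS}$. In \cite{wang2025}, $Y_i$ is $X_i$
times the score function. We omit the argument $\theta$ when it equals
$\theta^c$.

\begin{assumption}[Input data]\label{as:input}
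Stream $s$ supplies i.i.d.\ vectors $D_{s,1},D_{s,2},\ldots$ with mean
$\theta_s^c$ and finite covariance matrix $\Sigma_s$. The mean $\bar D_{s,r}$ of
the first $r$ vectors lies in $\Theta_s$ for $r\ge n_0$, where $n_0$ is the
initial sample size.
\end{assumption}

\begin{assumption}[Simulation outputs]\label{as:output}
The functions $\mu_i$, $\nabla\mu_i$ and $\sigma_i^2$ are continuous,
$\E Y_i(\theta)=\nabla\mu_i(\theta)$, and
$\sup_\theta\E[X_i(\theta)^4+\|Y_i(\theta)\|^2]<\infty$. Each replication uses
fresh randomness, independent of the input data and of earlier replications. The
best design $b=\arg\max_i\mu_i$ is unique.
\end{assumption}

\begin{assumption}[Continuous distributions]\label{as:continuous}
The laws of $X_i(\theta)$ and $Y_{i,s}(\theta)$ have no atoms. The sample
covariance matrix of $D_{s,1},\ldots,D_{s,n_0}$ is almost surely positive
definite.
\end{assumption}

\subsection{The Multi-Stage Framework}

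The streams are partitioned into groups $\cS_j$. At each stage, group $j$
receives a budget $U_j>0$ and the simulation receives a budget $B>0$. One
observation from stream $s$ costs $c_s>0$, and one replication of design $i$
costs $d_i>0$. Let $N_{s,t}$ and $M_{i,t}$ be the numbers of observations and
replications by the end of stage $t$, and put $\bar n_{s,t}=N_{s,t}/t$ and
$\bar m_{i,t}=M_{i,t}/t$.

\section{Rate Optimization}\label{sec:rate}

\subsection{Input Budget Allocation}

Write $\partial_s$ for the gradient in $\theta_s$. For $i\ne b$, let
\[
\delta_i=\mu_b-\mu_i,\qquad
g(i,s)=(\partial_s\mu_b-\partial_s\mu_i)^\top\Sigma_s
(\partial_s\mu_b-\partial_s\mu_i).
\]
The input allocation maximizes the rate $1/H(n)$, that is, it solves
\begin{equation}\label{eq:input}
\min_{n\in\cN}H(n),\qquad H(n)=\max_{i\ne b}h_i(n),\qquad
h_i(n)=\sum_{s\in\cS}\frac{g(i,s)}{\delta_i^2\,n_s},
\end{equation}
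where $\cN=\{n>0:\sum_{s\in\cS_j}c_sn_s=U_j\text{ for all }j\}$. Each stream is
required to matter at the true parameter and at the plug-in values. These form
the countable random set
$\Theta^\circ=\prod_s\bigl(\{\theta_s^c\}\cup\{\bar D_{s,r}:r\ge n_0\}\bigr)$.

\begin{assumption}[Impact of input uncertainty]\label{as:impact}
Almost surely, for every $\theta\in\Theta^\circ$ and $s\in\cS$, the vectors
$\partial_s\mu_i(\theta)$, $i\in\cK$, are not all equal.
\end{assumption}

\subsection{Simulation Budget Allocation}

Given a solution $n^*$ of \eqref{eq:input}, let $a_i=2\sum_sg(i,s)/n_s^*$. The
simulation allocation problem is
\begin{equation}\label{eq:exact}
\max\Bigl\{\min_{i\ne b}\widetilde G_i(m):\ m\ge0,\ \sum_kd_km_k=B\Bigr\},
\qquad
\widetilde G_i(m)=\frac{\delta_i^2}{a_i+\sigma_i^2/m_i+\sigma_b^2/m_b}.
\end{equation}
The objective is continuous once it is set to zero where some $m_k=0$. Hence a
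maximizer exists, and all its coordinates are positive.

The theorem of Wang and Zhou drops the term $\sigma_b^2/m_b$. Its balance
conditions are expressed through
\[
G_i(x)=\frac{\delta_i^2\,x}{a_ix+\sigma_i^2}\quad(x\ge0),\qquad
\Phi(m)=\Bigl(\frac{\sigma_b^2}{d_b}\sum_{i\ne b}
\frac{d_im_i^2}{\sigma_i^2}\Bigr)^{1/2}.
\]
Both functions are continuous. The function $G_i$ is strictly increasing, and
$\Phi$ is strictly increasing in each $m_i\ge0$ with $i\ne b$.

\begin{lemma}\label{lem:target}
There is a unique $m^*>0$ such that, for some $z^*$,
\begin{equation}\label{eq:target}
G_i(m_i^*)=z^*\quad(i\ne b),\qquad m_b^*=\Phi(m^*),\qquad\sum_kd_km_k^*=B.
\end{equation}
\end{lemma}
See Appendix~\ref{app:target} for the proof.

\section{The Simultaneous Budget Allocation Procedure}\label{sec:procedure}

\subsection{Parameter Estimation}

A hat denotes an estimate computed at the start of a stage from everything
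observed so far. Thus $\wh\theta_s$ and $\wh\Sigma_s$ are the sample mean and
covariance of stream $s$. Likewise $\wh\mu_i$ and $\wh\sigma_i^2$ are the sample
mean and variance of all outputs of design $i$, and $\wh{\nabla\mu}_i$ is the
mean of its gradient samples. We call $\wh b=\arg\max_i\wh\mu_i$ the
\emph{leader} and the other designs \emph{challengers}. Substituting these
estimates, with $\wh b$ in place of $b$, defines $\wh\delta_i$, $\wh g$, $\wh H$
and $\wh\Phi$. We add the stage index $t$ when it is needed.

\subsection{Sequential Allocation of the Budgets}

SBA \cite[Algorithm~1]{wang2025} starts with $n_0$ observations per stream and
$m_0\ge2$ replications per design. Stage $t=1,2,\ldots$ updates the running
counts $N_s$ and $M_i$ as follows.
\begin{enumerate}
\item Update the estimates and compute a minimizer $\wh n_t$ of $\wh H_t$ over
$\cN$.
\item For each $j$, while $\sum_{s\in\cS_j}c_s(N_s-n_0)<tU_j$, add one to $N_s$
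for a stream $s\in\cS_j$ that maximizes $t\wh n_{s,t}-N_s$.
\item While $\sum_kd_k(M_k-m_0)<tB$, select a design and add one to its count.
Select the leader if
\begin{equation}\label{eq:globalrule}
M_{\wh b}<\wh\Phi_t(M)\qquad\text{(global rule)},
\end{equation}
and otherwise select a challenger that minimizes the index
\begin{equation}\label{eq:raterule}
I_i=\frac{\wh\delta_i^{\,2}}
{2\sum_s\wh g(i,s)/N_{s,t}+\wh\sigma_i^2/M_i
+\kappa\,\wh\sigma_{\wh b}^2/M_{\wh b}}\qquad\text{(rate rule)}.
\end{equation}
\item Collect the new observations, and run the new replications under
$\wh\theta_t$.
\end{enumerate}
The choice $\kappa=0$ is the modified procedure of \cite[Theorem~4]{wang2025},
and $\kappa=1$ is the unmodified one. Ties are broken by any rule based on the
past.

An \emph{iteration} is one pass through a while loop. Counts without a stage
index are those just before the iteration. A loop exceeds its budget by less than
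the cost of one sample, so throughout stage $t$
\begin{equation}\label{eq:budget}
\sum_{s\in\cS_j}c_sN_s=tU_j+O(1),\qquad\sum_kd_kM_k=tB+O(1).
\end{equation}

\section{Consistency and Asymptotic Optimality}\label{sec:results}

\subsection{Consistency}

The estimates converge however the budgets are spent. We mark their limits by the
superscript $\infty$, and call a design \emph{frozen} if it is simulated only
finitely often. The next lemma, proved in Appendix~\ref{app:estimates}, is the
only probabilistic step of the paper.

\begin{lemma}\label{lem:estimates}
Under Assumptions \ref{as:input}--\ref{as:impact}, almost surely SBA is well
defined, all parameter estimates converge, and the following hold.
\begin{enumerate}
\item[(a)] If $N_{s,t}\to\infty$, then $\theta_s^\infty=\theta_s^c$ and
$\Sigma_s^\infty=\Sigma_s$. If design $i$ is not frozen, its estimates converge
to $\mu_i(\theta^\infty)$, $\sigma_i^2(\theta^\infty)$ and
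$\nabla\mu_i(\theta^\infty)$.
\item[(b)] Every $\sigma_i^\infty$ is positive and every $\Sigma_s^\infty$ is
positive definite.
\item[(c)] If $i$ is frozen, then $\mu_i^\infty\ne\mu_k^\infty$ and
$(\partial_s\mu_i)^\infty\ne(\partial_s\mu_k)^\infty$ for all $k\ne i$ and all
$s$.
\end{enumerate}
\end{lemma}

\begin{assumption}[No tie for the lead]\label{as:tie}
Almost surely, $b^\infty=\arg\max_i\mu_i^\infty$ is unique.
\end{assumption}
By (a) and (c), this holds automatically when the designs have distinct means at
each point of $\Theta^\circ$.

The next lemma applies to any of the while loops. Denote its counts by $x_k$, its
costs by $c_k$ and its stage budget by $U$. We say that $k$ \emph{does not
overshoot} a target $x_k^*\ge0$ if, for every $\varepsilon>0$, only finitely many
iterations select $k$ with $x_k>(x_k^*+\varepsilon)t$. Here $t$ is the stage of
the iteration.

\begin{lemma}\label{lem:overshoot}
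If $k$ does not overshoot $x_k^*$, then $\limsup_tx_{k,t}/t\le x_k^*$. If this
holds for every $k$ and $\sum_kc_kx_k^*=U$, then $x_{k,t}/t\to x_k^*$ for every
$k$.
\end{lemma}

We apply it first to the input budgets.

\begin{lemma}\label{lem:input}
Under Assumptions \ref{as:input}--\ref{as:tie}, the following hold almost surely.
\begin{enumerate}
\item[(a)] Every limit point of the bounded sequence $\wh n_t$ lies in $\cN$ and
minimizes $H^\infty$ there.
\item[(b)] If $\wh n_{s,t}\to n_s$ for all $s$ in a group, then
$\bar n_{s,t}\to n_s$ for all $s$ in that group.
\item[(c)] There is $i_1\ne b^\infty$ such that $N_{s,t}\to\infty$ whenever
$g^\infty(i_1,s)>0$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Consistency]\label{thm:consistency}
Let Assumptions \ref{as:input}--\ref{as:tie} hold and $\kappa\in\{0,1\}$. Almost
surely, all counts tend to infinity, all estimates converge to their true values,
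and $\wh b_t=b$ for large $t$.
\end{theorem}
These three results are proved in
Appendices~\ref{app:overshoot}--\ref{app:consistency}.

\subsection{Asymptotic Optimality}

\begin{assumption}\label{as:unique}
Problem \eqref{eq:input} has only one solution $n^*$.
\end{assumption}

The following is the theorem of Wang and Zhou, with the limit of $\bar m_t$
identified. Appendix~\ref{app:main} contains the proof.

\begin{theorem}[Asymptotic optimality]\label{thm:main}
Let Assumptions \ref{as:input}--\ref{as:unique} hold and $\kappa=0$. Almost
surely, $\bar n_t\to n^*$ and $\bar m_t\to m^*$. In particular, for all
$i,k\ne b$,
\begin{align*}
&\textbf{(global balance)}&&
\bar m_{b,t}^2-\frac{\sigma_b^2}{d_b}\sum_{l\ne b}
\frac{d_l\bar m_{l,t}^2}{\sigma_l^2}\longrightarrow0,\\
&\textbf{(rate balance)}&&
\frac{\delta_i^2}{2\sum_s\frac{g(i,s)}{n_s^*}+\frac{\sigma_i^2}{\bar m_{i,t}}}
-\frac{\delta_k^2}{2\sum_s\frac{g(k,s)}{n_s^*}+\frac{\sigma_k^2}{\bar m_{k,t}}}
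\longrightarrow0.
\end{align*}
\end{theorem}

The approximation of the rate function can also be avoided, as we prove in
Appendix~\ref{app:exact}.

\begin{theorem}[Exact rate function]\label{thm:exact}
Let Assumptions \ref{as:input}--\ref{as:unique} hold and $\kappa=1$. Then
\eqref{eq:exact} has a unique maximizer $m^\dagger$, and almost surely
$\bar n_t\to n^*$ and $\bar m_t\to m^\dagger$.
\end{theorem}

\subsection{Remark on the Assumptions}\label{sec:remark}

Assumptions \ref{as:input}, \ref{as:output} and \ref{as:unique} are taken from
the model and hypotheses of \cite{wang2025}, with a moment bound in place of
bounded outputs. The other three spell out what is used in
\cite[Appendix~A.6]{wang2025}.

Assumption~\ref{as:continuous} makes precise the appeal made there to continuous
input and output distributions. Some such condition is unavoidable, since
otherwise the procedure may divide by a zero sample variance.
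Assumption~\ref{as:impact} is Assumption~4 of \cite{wang2025}. Its ``almost every
$\theta$'' is read as it is used there, namely as covering the plug-in estimates
and their limits.

Assumption~\ref{as:tie} is used there in the form that the leader converges and
the estimated gaps have positive limits. It excludes no instance in which the
conclusion of the theorem holds. Indeed, that conclusion makes all counts
diverge, and then $\mu_i^\infty=\mu_i$ by Lemma~\ref{lem:estimates}(a). When two
sub-optimal designs have exactly the same mean, we do not derive
Assumption~\ref{as:tie} from the uniqueness of the best design, and
\cite{wang2025} gives no argument for this either.

\section{Conclusion}\label{sec:conclusion}

The asymptotic optimality of SBA follows from the fact that neither a stream nor
a design overshoots its target. For the designs, this rests on the monotonicity
of $G_i$ and $\Phi$ and on the budget constraint. With the exact rate function, a
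quadratic potential takes the place of monotonicity, and the procedure converges
to the exact optimum.

\appendix
\section{Technical Proof}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:target}}\label{app:target}

As in \cite[Theorem~5]{garivier2016}, we parametrize by the common rate. Let
$\bar z=\min_{i\ne b}\delta_i^2/a_i$, where $\delta_i^2/0=\infty$. The first two
conditions in \eqref{eq:target} have a positive solution with common rate $z$
exactly when $0<z<\bar z$. That solution is
$m_i=\sigma_i^2z/(\delta_i^2-a_iz)$ for $i\ne b$, with $m_b=\Phi(m)$. Its cost
increases continuously and strictly from $0$ to $\infty$, so it equals $B$
exactly once. \done

\subsection{Proof of Lemma \ref{lem:estimates}}\label{app:estimates}

Number all replications $\ell=1,2,\ldots$ in the order in which they are run. Let
$\cF_\ell$ be generated by all input data, collected or not, and the first $\ell$
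replications. The design $i_\ell$ and the parameter $\vartheta_\ell$ of
replication $\ell$ are $\cF_{\ell-1}$-measurable.

\medskip\noindent\textbf{No coincidences.}
Let $W$ stand for the output $X$ or for one block of the gradient sample $Y$.
Given $\cF_{\ell-1}$, the running average of $W$ for design $i_\ell$ after
replication $\ell$ has no atoms. So almost surely it avoids the following
countable, $\cF_{\ell-1}$-measurable list:
\begin{equation}\label{eq:list}
\text{all earlier running averages of $W$,}\quad\text{and}\quad
\E W_k(\theta)\ \text{ for }k\in\cK,\ \theta\in\Theta^\circ.
\end{equation}
Hence two designs never share a mean estimate or a block of the gradient
estimate. Also, the first two outputs of a design differ, so its sample variance
is always positive. A positive definite sample covariance matrix remains so when
data are added. By induction, all $\wh\delta_i$, $\wh g(i,s)$ and $\wh\sigma_i$
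are positive at every stage, and SBA is well defined.

\medskip\noindent\textbf{Convergence.}
The estimates of a stream are eventually constant if its count is bounded, and
otherwise tend to the true values by the strong law of large numbers. Thus
$\wh\theta_t\to\theta^\infty\in\Theta^\circ$. The estimates of a frozen design
are eventually constant.

For the other designs we separate noise from input error, as in \cite{wang2025}.
Fix $i$, let $W$ now be $X$, $X^2$ or a coordinate of $Y$, and put
$f(\theta)=\E W_i(\theta)$, a continuous function. Let $W^{(\ell)}$ be the value
in replication $\ell$, and let $r_\ell$ count the replications of $i$ among the
first $\ell$. The partial sums of
\[
\sum_{\ell:\,i_\ell=i}\frac{W^{(\ell)}-f(\vartheta_\ell)}{r_\ell}
\]
form a martingale with second moments at most
$\sup_\theta\E[W_i(\theta)^2]\sum_rr^{-2}<\infty$, so the series converges almost
surely. Kronecker's lemma says that convergence of $\sum_ry_r/r$ implies
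$(y_1+\dots+y_r)/r\to0$. Since $f(\vartheta_\ell)\to f(\theta^\infty)$, the
running average of $W$ tends to $f(\theta^\infty)$ unless $i$ is frozen. This
proves (a).

\medskip\noindent\textbf{The limits.}
Part (c) follows from (a) and \eqref{eq:list}. In (b), a limit attained at a
finite stage has been treated above. Otherwise the limit is
$\sigma_i(\theta^\infty)$ or $\Sigma_s$. The former is positive because
$X_i(\theta)$ has no atoms. The latter is positive definite because the data do
not lie in a hyperplane. \done

\subsection{Proof of Lemma \ref{lem:overshoot}}\label{app:overshoot}

Given $\varepsilon>0$, choose a stage $t_0$ after the last exceptional iteration.
The count $x_k$ changes only when $k$ is selected, so
\[
x_{k,t}\le\max\{x_{k,t_0},\,(x_k^*+\varepsilon)t+1\}\qquad(t\ge t_0).
\]
This gives the first claim. For the second, \eqref{eq:budget} gives
$\sum_kc_k(x_{k,t}/t-x_k^*)\to0$. Every term has nonpositive upper limit, so
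every term tends to zero. \done

\subsection{Proof of Lemma \ref{lem:input}}\label{app:input}

From now on we fix a sample path on which Lemma~\ref{lem:estimates} and
Assumptions \ref{as:impact} and \ref{as:tie} apply. For large $t$ the leader is
$b^\infty$, and every challenger has $\delta_i^\infty>0$. For each $s$, the
vectors $(\partial_s\mu_i)^\infty$ are not all equal. This follows from
Lemma~\ref{lem:estimates}(c) if some design is frozen, and from
Lemma~\ref{lem:estimates}(a) and Assumption~\ref{as:impact} if none is. As
$\Sigma_s^\infty$ is positive definite, we obtain
\begin{equation}\label{eq:positive}
\text{for each $s$:}\quad g^\infty(i,s)>0\ \text{ for some challenger $i$, and for
every frozen challenger $i$.}
\end{equation}

(a) For any $n\in\cN$ we have $\wh H_t(\wh n_t)\le\wh H_t(n)\to H^\infty(n)$. By
\eqref{eq:positive}, this keeps every $\wh n_{s,t}$ away from zero. Passing to
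the limit in the same inequality along a convergent subsequence proves (a).

(b) While the loop of group $j$ runs,
$\sum_{s\in\cS_j}c_s(t\wh n_{s,t}-N_s+n_0)>0$. The selected stream therefore has
$N_s<t\wh n_{s,t}+n_0$. So no stream $s$ overshoots $n_s$, and
Lemma~\ref{lem:overshoot} applies.

(c) Call a challenger $i$ \emph{binding} at a minimizer $n$ of $H^\infty$ if
$h_i^\infty(n)=H^\infty(n)$. Choose a minimizer $n^\circ$ whose set $A$ of
binding challengers is smallest, and let
$R=\{s:g^\infty(i,s)>0\text{ for some }i\in A\}$.

Every minimizer $n$ agrees with $n^\circ$ on $R$. Otherwise, by strict convexity
of $1/x$, the midpoint of $n$ and $n^\circ$ would be a minimizer whose binding
set is a proper subset of $A$.

Moreover, $R$ is a union of groups. Otherwise we could move a little budget,
within one group, from a stream outside $R$ to a stream in $R$. This lowers
$h_i^\infty$ for some $i\in A$, raises it for no $i\in A$, and leaves the other
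challengers below $H^\infty(n^\circ)$. That contradicts the choice of $n^\circ$.

By (a) and (b), $\bar n_{s,t}\to n_s^\circ>0$ for all $s\in R$. Take any
$i_1\in A$. \done

\subsection{Proof of Theorem \ref{thm:consistency}}\label{app:consistency}

If the leader were frozen, the right side of \eqref{eq:globalrule} would tend to
infinity and the leader would be selected again. If all challengers were frozen,
the left side would tend to infinity and a challenger would be selected again. So
the leader and at least one challenger are not frozen.

There is a challenger $i$ that is not frozen and has
$\sum_s\wh g_t(i,s)/N_{s,t}\to0$. Indeed, if the challenger $i_1$ of
Lemma~\ref{lem:input}(c) is not frozen, take $i=i_1$. If it is frozen, then all
$N_{s,t}\to\infty$ by \eqref{eq:positive}, and any challenger that is not frozen
will do.

The index $I_i$ of this challenger tends to infinity, and it is the smallest
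index whenever $i$ is selected. Along these iterations, therefore, the
denominator in \eqref{eq:raterule} tends to zero for every challenger. By
Lemma~\ref{lem:estimates}(b) and \eqref{eq:positive}, all $M_{k,t}$ and all
$N_{s,t}$ tend to infinity. Now apply Lemma~\ref{lem:estimates}(a). \done

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\textbf{Input allocation.}
By Theorem~\ref{thm:consistency}, $H^\infty=H$. Lemma~\ref{lem:input}(a) and
Assumption~\ref{as:unique} give $\wh n_t\to n^*$, and Lemma~\ref{lem:input}(b)
gives $\bar n_t\to n^*$. Consequently
$\wh a_{k,t}:=2\sum_s\wh g_t(k,s)/\bar n_{s,t}\to a_k$.

\medskip\noindent\textbf{No challenger overshoots.}
Suppose that, for some $\varepsilon>0$, a design $i\ne b$ is selected infinitely
often with $M_i/t>m_i^*+\varepsilon$. By \eqref{eq:budget}, along a subsequence
of these iterations $M/t$ converges to some $m\ge0$ with $\sum_kd_km_k=B$ and
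$m_i>m_i^*$. Along this subsequence,
\[
\frac{I_k}{t}
=\frac{\wh\delta_{k,t}^{\,2}\,M_k/t}{\wh a_{k,t}\,M_k/t+\wh\sigma_{k,t}^2}
\longrightarrow G_k(m_k)\qquad(k\ne b).
\]
The rate rule selected $i$, so for every $k\ne b$
\[
G_k(m_k)\ge G_i(m_i)>G_i(m_i^*)=G_k(m_k^*),
\]
and hence $m_k>m_k^*$. The global rule did not select $b$, so
\[
m_b\ge\Phi(m)>\Phi(m^*)=m_b^*.
\]
Thus $\sum_kd_km_k>\sum_kd_km_k^*=B$, a contradiction. By
Lemma~\ref{lem:overshoot}, $\limsup_t\bar m_{i,t}\le m_i^*$ for all $i\ne b$.

\medskip\noindent\textbf{The best design does not overshoot.}
Whenever $b$ is selected at a large stage $t$, the global rule and the bound just
proved give
\[
M_b/t<\wh\Phi_t(M/t)\le\wh\Phi_t(\bar m_t)\le\Phi(m^*)+o(1)=m_b^*+o(1).
\]
Lemma~\ref{lem:overshoot} now yields $\bar m_t\to m^*$. Both balance conditions
follow from \eqref{eq:target} by continuity. \done

\subsection{Proof of Theorem \ref{thm:exact}}\label{app:exact}

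The proof that $\bar n_t\to n^*$ is unchanged. Let $m^\dagger$ be any maximizer
of \eqref{eq:exact}. At each iteration put $\tau=\sum_kd_kM_k/B=t+O(1)$ and
$m=M/\tau$, so that $m$ is feasible for \eqref{eq:exact}. Write $\Delta$ for the
change over one iteration, and define
\begin{gather*}
V=\tau^2\sum_k\frac{d_k(m_k-m_k^\dagger)^2}{m_k^\dagger}
=\sum_k\frac{d_kM_k^2}{m_k^\dagger}-B\tau^2,\\
Q=\sum_{i\ne b}\frac{d_iM_i^2}{\sigma_i^2}-\frac{d_bM_b^2}{\sigma_b^2},\qquad
e_k=\frac{\sigma_k^2}{m_k^\dagger}-\frac{\sigma_k^2}{m_k}.
\end{gather*}
It suffices to show that $V=o(\tau^2)$. Then $\bar m_t$ converges to every
maximizer, so there is only one.

For large $t$, the global rule selects $b$ exactly when the plug-in estimate of
$Q$ is positive, and that estimate is $Q+o(\tau^2)$. So for each $\varepsilon>0$,
eventually $\Delta Q$ has the sign opposite to $Q$ whenever
$|Q|>\varepsilon\tau^2$. Since $\Delta Q=O(\tau)$, induction gives
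$|Q|\le\varepsilon\tau^2+O(\tau)$. Thus $Q=o(\tau^2)$. Together with
$\sum_kd_km_k=B$, this keeps $m_b$ away from zero, so $e_b=O(1)$ and
$\Delta e_b=O(1/\tau)$.

Let $p_k=2d_kM_k/\sigma_k^2=O(\tau)$. Selecting $k$ gives
$\Delta V=p_ke_k+O(1)$ and $\Delta Q=\pm p_k+O(1)$, with the minus sign for
$k=b$. Hence
\[
\Delta V+e_b\Delta Q=
\begin{cases}
O(1)&\text{if $b$ is selected,}\\
p_i(e_i+e_b)+O(1)&\text{if $i\ne b$ is selected.}
\end{cases}
\]
By consistency and $\bar n_t\to n^*$, we have
$I_k/\tau=(1+o(1))\widetilde G_k(m)$. So if $i\ne b$ is selected, the rate rule
and the optimality of $m^\dagger$ give
\[
\widetilde G_i(m)\le(1+o(1))\min_{k\ne b}\widetilde G_k(m)
\le(1+o(1))\,\widetilde G_i(m^\dagger),
\]
and therefore
$e_i+e_b=\delta_i^2/\widetilde G_i(m^\dagger)-\delta_i^2/\widetilde G_i(m)\le
o(1)$. In both cases,
\[
\Delta(V+e_bQ)=\Delta V+e_b\Delta Q+(Q+\Delta Q)\Delta e_b\le o(\tau).
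\]
Summing over the $O(\tau)$ iterations so far gives $V+e_bQ\le o(\tau^2)$. Since
$V\ge0$ and $e_bQ=o(\tau^2)$, we conclude that $V=o(\tau^2)$. \done

\end{document}
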